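\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Regret in Minimizing the Age of Incorrect Information of an Unknown Markovian Source, With and Without Sensor Assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor pays for status updates of a symmetric Markovian source and minimizes the Mean Age of Incorrect Information (MAoII) without knowing the transition probability $r$. Above a critical value $r_l$ it is best never to request an update, which also ends the learning. Kriouile and Assaad proved a regret bound $K\log T$ with an unspecified $K$. Their result needs a known horizon $T$, the condition $r\ne r_l$, and a sensor that appends to each packet one bit from an extra, free measurement. We determine the optimal regret with and without this bit. In both cases, an algorithm that does not know $T$ has bounded regret for $r<r_l$ and regret $(\kappa(r)+o(1))\log T$ for $r>r_l$, and we prove that $\kappa(r)$ is optimal. With the bit, the same algorithm has bounded regret at $r_l$ and attains the minimax order $\sqrt T$. Without the bit, the regret at $r_l$ must exceed $\log T$ by an unbounded factor, which can grow arbitrarily slowly. The minimax regret then has order $(T/\log T)^{2/3}$ for all but countably many transmission prices, and we find its exact constant.
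\end{abstract}

\section{Introduction}
In remote monitoring, every status update consumes energy, and the monitor has to judge when an update is worth its price. The Age of Information \cite{kaul} measures how old the last update is. The Age of Incorrect Information (AoII) \cite{maatouk} measures how long the monitor has been wrong. A monitor that schedules the updates cannot observe the AoII, so it minimizes its conditional mean, the MAoII \cite{ka21}. Such pull-based systems have recently been studied for general Markov sources \cite{zanni,cosandal}.

The closest work to ours is that of Kriouile and Assaad \cite{ka}. For a symmetric source with transition probability $r$, they show that a finite threshold is optimal below a critical value $r_l$, and that silence is optimal above it. Their main result \cite[Theorem 7]{ka} bounds the regret of a learning algorithm by $K\log T$, for a known horizon and for $r\neq r_l$. No lower bound is given. Their algorithm also needs help from the sensor, which measures the source once more after each delivery, at no charge, and later reports whether it moved. Saurav, Shroff and Liang \cite{saurav} learn a transition matrix from the paid samples alone, under a different loss. They force periodic queries and study convergence rather than regret. We know of no improvement of the bound of \cite{ka}.

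Optimal logarithmic constants are known for bandits \cite{lr}, controlled Markov chains \cite{gl} and communicating Markov decision processes \cite{bm,boone}. These results need finitely many states or recurrence conditions, whereas here the age is unbounded and is transient under silence. Regret that is bounded on only part of the parameter space occurs in structured bandits \cite{lm} and in admission control \cite{csz}. Costly information typically leads to the minimax rate $T^{2/3}$ \cite{bartok}. Our problem differs in that the optimal threshold diverges as $r\uparrow r_l$, and this changes the minimax rate.

We call the feedback of \cite{ka} \emph{assisted}, and feedback consisting of the paid samples alone \emph{plain}. Our contributions, summarized in Table \ref{tab}, are as follows:
\begin{itemize}
\item For both kinds of feedback, we give a horizon-free algorithm with bounded regret for $r<r_l$ and with the optimal constant in front of $\log T$ for $r>r_l$.
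\item We settle the excluded case $r=r_l$, where the two kinds of feedback behave differently.
\item With assisted feedback, we show that the same algorithm attains the minimax order $\sqrt T$.
\item With plain feedback, we find the minimax regret up to a factor $1+o(1)$, outside a countable set of prices. Some exception of this kind is necessary.
\end{itemize}

\begin{table}[h]
\centering
\caption{Regret after $T$ slots. The constant $\kappa(r)$ depends on the feedback.}\label{tab}
\begin{tabular}{l|c|c|c|c}
 & $r<r_l$ & $r=r_l$ & $r>r_l$ & minimax\\ \hline
\cite{ka}, assisted & $O(\log T)$ & excluded & $O(\log T)$ & not studied\\
This paper, assisted & $O(1)$ & $O(1)$ & $\sim\kappa(r)\log T$ & $\Theta(\sqrt T)$\\
This paper, plain & $O(1)$ & $O(\omega(T)\log T)$, any $\omega\uparrow\infty$ & $\sim\kappa(r)\log T$ & $\sim K_*(T/\log T)^{2/3}$
\end{tabular}
\end{table}

Several of our tools are classical. The form of $\kappa(r)$ follows Graves and Lai \cite{gl}, and the change-of-measure arguments follow \cite{lr,gms}. Choosing the experiment from the current estimate is Chernoff's idea \cite{chernoff}, and we use a mixture likelihood ratio as in Robbins \cite{robbins}. The constant $K_*$ comes from a reduction to the minimax test for the sign of a Brownian drift, which was solved by DeGroot \cite{degroot}; see also \cite{holm,adusumilli}.

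\section{System Model}
\subsection{Network description}
We use the model of \cite[Section IV]{ka}. The source $X(t)$ has $N\ge3$ states. In each slot it moves to each other state with probability $r$, and it stays with probability $p=1-(N-1)r$. The monitor knows $X(0)$. In slot $t$ it either idles ($d(t)=0$) or makes a request ($d(t)=1$). A request costs $\lambda>0$. With probability $\rho\in(0,1)$, independently of everything else, it delivers $X(t+1)$ at time $t+1$. The monitor's estimate is the last delivered value.

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the delivery times. \emph{Cycle} $i\ge0$ consists of the slots $t_i,\dots,t_{i+1}-1$, and its length is $M_{i+1}$. We write $K_T$ for the number of deliveries in $\{1,\dots,T\}$ and $Q_T=\sum_{t<T}d(t)$, so that $\E K_T=\rho\,\E Q_T$.

The monitor knows $N$, $\rho$, $\lambda$ and that
\[
r\in\cR=[r_0,r_1],\qquad r_1=1/(N-1),
\]
where $r_0>0$ is arbitrary. The volatility assumption of \cite{ka} is the case $r_0=4r_1/5$. Positive constants $c,C$ may change from line to line, and they depend on neither $T$ nor $r$ unless a subscript says so. The symbol $\asymp$ means equality up to such constants. A prime denotes a derivative in $r$.

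\subsection{MAoII metric}
Let $j(t)$ be the \emph{age}, that is, the time since the last delivery. Put $\alpha=1-r$ and $\mu=1-Nr$. At age $j$ the estimate is correct with probability
\[
\pi_j=\tfrac1N+\big(1-\tfrac1N\big)\mu^j .
\]
The MAoII at age $j$ satisfies $a_0=0$ and $a_{j+1}=\alpha a_j+1-\pi_{j+1}$. As in \cite{ka}, this gives $a_j=a_\infty-b_j$ with
\[
a_\infty=\frac{N-1}{Nr},\qquad b_j=\frac{\alpha^{j+1}}{r}-\frac{\mu^{j+1}}{Nr}=\sum_{k>j}(\alpha^k-\mu^k).
\]
Since $N\ge3$, we have $|\mu|\le\alpha$ and $1/2\le\alpha\le1-r_0$. Thus $b_j$ is positive and nonincreasing in $j$.

Let $G$ be geometric on $\{1,2,\dots\}$ with parameter $\rho$. Define $B_j=\sum_{k\ge j}b_k$ and $\beta_j=\E b_{j+G}$. The sequence $\beta_j$ is strictly decreasing. Each of the sequences $u=b,B,\beta$ satisfies
\begin{equation}\label{eq:decay}
u_j\asymp\alpha^j,\qquad |u_j'|\le C(j+1)\alpha^j\qquad(j\ge0).
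\end{equation}

\subsection{Observations}
The monitor does not observe its cost. Define
\[
Y_i=\mathbf 1\{X(t_i)=X(t_{i-1})\},\qquad F_i=\mathbf 1\{X(t_{i-1}+1)\ne X(t_{i-1})\}.
\]
\begin{itemize}
\item With \textbf{plain feedback}, packet $i$ contains $X(t_i)$. We set $O_i=Y_i$. Given $M_i=m$, it is Bernoulli$(\pi_m)$.
\item With \textbf{assisted feedback}, packet $i$ also contains $F_i$. We set $O_i=(F_i,Y_i)$. The $F_i$ are i.i.d.\ Bernoulli$((N-1)r)$. Given $M_i=m$, the mean of $Y_i$ is $\pi_{m-1}$ if $F_i=0$, and $(1-\pi_{m-1})/(N-1)$ if $F_i=1$.
\end{itemize}
Let $\cG_i$ be the monitor's history at time $t_i$, and let $P_{m,r}$ be the law of $O_i$ given $\cG_{i-1}$ and $M_i=m$. By symmetry, the rest of the packet carries no information on $r$. The likelihood is therefore $\cL_i(r)=\prod_{k\le i}P_{M_k,r}(O_k)$.

We discard the outcomes that are impossible for every $r$ (assisted feedback, $m=1$, $F=Y$). Since $|\mu|\le1-r_0$, the following hold uniformly in $m$ and in the outcome $o$:
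\begin{itemize}
\item[(P1)] $P_{m,r}(o)$ is Lipschitz in $r\in\cR$.
\item[(P2)] It is bounded away from zero on compact subsets of $[r_0,r_1)$. Its nonzero values at $r_1$ are also bounded away from zero.
\end{itemize}
Put $I_m(r,s)=\KL(P_{m,r}\|P_{m,s})$. Let $\KL_T(r,s)$ be the divergence between the laws of the history up to time $T$, and let $\kl$ be the Bernoulli divergence. For any $[0,1]$-valued function $U$ of that history, the chain rule and data processing \cite{gms} give
\begin{equation}\label{eq:chain}
\KL_T(r,s)=\E_r\sum_{i\le K_T}I_{M_i}(r,s)\ \ge\ \kl(\E_rU,\E_sU).
\end{equation}

\section{Problem formulation}
Let $C^*(r)$ be the optimal long-run average cost when $r$ is known. The regret of a causal, possibly randomized, policy $\phi$ is
\[
R_\phi(T,r)=\E_r\sum_{t<T}\big(a_{j(t)}+\lambda d(t)\big)-TC^*(r).
\]
This is the regret of \cite{ka}, up to one bounded term.

\subsection{Structural results}
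Define
\[
D(r)=\frac\lambda\rho-B_0=\frac\lambda\rho-\frac{(N-1)(N+1-Nr)}{N^2r^2},\qquad
\Delta_m=\frac\lambda\rho-\sum_{k<m}b_k=D+B_m .
\]
We have $D'\asymp1$ on $\cR$. The critical value $r_l$ of \cite{ka} is the positive zero of $D$. We take $r_0<r_l<r_1$; the other cases are easier (Remark \ref{rem:other}).

Threshold $n\ge0$ makes a request exactly at the ages $j\ge n$, so its cycles have length $n+G$. Put
\[
L_n=n+1/\rho,\qquad g_n=-\E\Delta_{n+G}/L_n,\qquad g=\sup_{n}g_n .
\]
We define the \emph{loss} of action $d$ at age $j$ by
\[
\delta(j,0)=(g-\beta_j)^+,\qquad
\delta(j,1)=\rho D^++(\beta_j-g)^++\rho\sum_{k>j}(\beta_k-g)^+ .
\]

\begin{lemma}\label{lem:regret}
We have $C^*=a_\infty-g$ and $0\le\delta\le C$. If $r\ge r_l$, then $g=0$. If $r<r_l$, then $g>0$ and $n(r)=\min\{n\ge0:\beta_n\le g\}$ is an optimal threshold. Uniformly in $\phi$, $T$ and $r$,
\begin{align}
R_\phi(T,r)&=Tg+\E\sum_{i\le K_T}\Delta_{M_i}+O(1)\label{eq:cyc}\\
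&=\E\sum_{t<T}\delta(j(t),d(t))+O(1).\label{eq:slot}
\end{align}
A cycle of integrable length $M$ has expected loss $\E[gM+\Delta_M]$. For threshold $n$, this equals
\begin{equation}\label{eq:Gamma}
\Gamma_n=L_n(g-g_n)=D^++\sum_{0\le k<n}(g-\beta_k)^++\sum_{k\ge n}(\beta_k-g)^+\le D^++gn+C\alpha^n .
\end{equation}
Keeping threshold $n$ for $T$ slots from age $0$ has expected loss at most $T(g-g_n)+\Gamma_n$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:regret}.
\end{proof}

\subsection{The optimal solution near the critical value}
Two constants describe the problem near $r_l$:
\[
\gamma=D'(r_l)=\frac{(N-1)(2N+2-Nr_l)}{N^2r_l^3},\qquad \chi=\log\frac1{1-r_l}.
\]
\begin{lemma}\label{lem:crit}
Let $r=r_l-x\in\cR$ with $x>0$, and put $\Lambda=\log(e/x)$. Then $L_{n(r)}\asymp\Lambda$ and $g(r)\asymp x/\Lambda$. More precisely,
\[
n(r)=\frac\Lambda\chi+O(\log2\Lambda),\qquad g(r)=\frac{\gamma\chi x}{\Lambda}\Big(1+O\Big(\frac{\log2\Lambda}{\Lambda}\Big)\Big).
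\]
Moreover, for every $s\in[r_0,r_l)$,
\begin{equation}\label{eq:plug}
\Gamma_{n(s)}(r)\le C\,|s-r|\,|n(s)-n(r)|/L_{n(r)}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:crit}.
\end{proof}

\section{Unknown source parameters}
\subsection{A horizon-free algorithm}
The cheapest way of gathering information need not be a threshold rule, so we allow more general cycles.

\begin{definition}
A \emph{schedule} is a probability law $w$ on $\{1,2,\dots\}$ with $w_m\le\rho\sum_{k\ge m}w_k$ for all $m$. The monitor obtains a cycle length with law $w$ by requesting at age $m-1$ with probability $w_m/(\rho\sum_{k\ge m}w_k)$. Let $\cW$ be the set of schedules, and let $\cW_i$ consist of those that request at all ages $j\ge i$. Write $\ip wu=\sum_mw_mu_m$. For $r>r_l$, define
\[
\Psi(w,r)=\min_{s\in[r_0,r_l]}\frac{\ip w{I(r,s)}}{\ip w{\Delta(r)}},\qquad
\frac1{\kappa(r)}=\sup_{w\in\cW}\Psi(w,r).
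\]
\end{definition}
In total variation, each $\cW_i$ is compact and $\bigcup_i\cW_i$ is dense in $\cW$. We have $\kappa(r)>0$ because $I_m$ is bounded and $\Delta_m\ge D>0$. We have $\kappa(r)<\infty$ because threshold $0$ has $w_1=\rho$ and $\min_{s\le r_l}I_1(r,s)>0$.

Fix a nondecreasing unbounded function $\omega\ge1$. Without loss of generality, $\omega(i)\le\log(i+3)$. After delivery $i\ge1$, the monitor computes the following quantities.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
 & Assisted & Plain\\ \hline
$\hat r_i$ & $\frac1{(N-1)i}\sum_{k\le i}F_k$, projected on $\cR$ & a minimizer over $s\in\cR$ of $\sum_{k\le i}(Y_k-\pi_{M_k}(s))^2$\\
$\epsilon_i^-,\ \epsilon_i^+$ & $\sqrt{\log(i+1)/i},\quad i^{-1/4}$ & both equal to $1/\log(e\,\omega(i))$\\
$\nu_i$ & $\lceil(2/r_0)\log(i+1)\rceil$ & $0$\\
$Z_i^{(1)}$ & $i\,((\hat r_i-r_l)^+)^2$ & $(i/\omega(i))\,\mathbf 1\{\hat r_i\ge r_l-\epsilon_i^-\}$
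\end{tabular}
\end{center}
In both cases $\epsilon_i^-\le\epsilon_i^+\le1$ and $\epsilon_i^+\to0$. Let $\bar\cL_i$ be the average of $\cL_i(s)$ over $s\in\cR$, and put
\[
Z_i^{(2)}=\log\frac{\bar\cL_i}{\max_{s\in[r_0,r_l]}\cL_i(s)},\qquad
Z_i=\max\big(Z_i^{(1)},Z_i^{(2)}\big),\qquad
f(t)=\Big(\big\lceil\sqrt{\log(t+2)}\,\big\rceil+1\Big)^2 .
\]
The monitor stays silent while its score $Z_i$ is at least $f(t)\sim\log t$. Since $f$ rarely jumps, few cycles are disturbed by these pauses.

\begin{algorithm}[h]
\caption{Horizon-free learning}\label{alg:one}
\begin{algorithmic}[1]
\State Use threshold $0$ in cycle $0$.
\For{each cycle $i=1,2,\dots$}
\State (a) If $\hat r_i<r_l-\epsilon_i^-$, select threshold $n(\hat r_i)$.
\State (b) If $r_l-\epsilon_i^-\le\hat r_i\le r_l+\epsilon_i^+$, select threshold $\nu_i$.
\State (c) Otherwise select threshold $0$ with probability $\epsilon_i^+$, and else a maximizer $w^{(i)}$ of $\Psi(\cdot,\hat r_i)$ over $\cW_i$.
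\State In each slot $t$ of the cycle, \emph{pause} (idle) if $f(t)\le Z_i$. Otherwise apply the selected rule at the current age.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
With either feedback, the regret of Algorithm \ref{alg:one} satisfies:
\begin{enumerate}
\item[(i)] If $r<r_l$, then $\sup_TR(T,r)<\infty$.
\item[(ii)] If $r>r_l$, then $R(T,r)\le(\kappa(r)+o(1))\log T$.
\item[(iii)] $R(T,r_l)$ is $O(1)$ with assisted feedback, and $O(\omega(T)\log T)$ with plain feedback.
\item[(iv)] With assisted feedback, $\sup_{r\in\cR}R(T,r)\le C\sqrt T$.
\end{enumerate}
\end{theorem}

These bounds are optimal even among policies that know the horizon. We call a family $(\phi_T)$ \emph{consistent} if $R_{\phi_T}(T,s)\le T^{o(1)}$ for each $s\in[r_0,r_l)$. Every algorithm with the guarantee of \cite[Theorem 7]{ka} is consistent.

\begin{theorem}\label{th:lower}
\begin{enumerate}
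\item[(i)] With either feedback, a consistent family has $\liminf_TR_{\phi_T}(T,r)/\log T\ge\kappa(r)$ for all $r>r_l$.
\item[(ii)] With plain feedback, a consistent family has $R_{\phi_T}(T,r_l)/\log T\to\infty$.
\item[(iii)] With assisted feedback, $\inf_\phi\sup_{r\in\cR}R_\phi(T,r)\ge c\sqrt T$ for all large $T$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:other}
If $r_l\le r_0$, silence is optimal on all of $\cR$. If $r_l\ge r_1$, run Algorithm \ref{alg:one} with $Z_i\equiv0$. Case (c) then never occurs, and the proof of Theorem \ref{th:upper}(i) still applies.
\end{remark}

\subsection{The exact minimax regret with plain feedback}
A plain sample that ends a cycle of length $m$ has Fisher information $J_m=(\pi_m')^2/(\pi_m(1-\pi_m))$, which we evaluate at $r_l$. The lowest price of one unit of information at $r_l$ is
\[
\sigma=\inf_{w\in\cW}\ip w{B(r_l)}/\ip wJ .
\]
It is finite because $J_1>0$. It is positive because $J_m\le Cm^2(1-r_l)^{2m}\le CB_m(r_l)$. We also need the function
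\[
\cV(A,\theta)=\frac{A\tanh(A\theta)}{\theta}+\frac{\theta}{1+e^{2A\theta}},\qquad \cV(A,0)=A^2 .
\]
For a Brownian motion with drift $\theta\ge0$ and unit variance, the first term is the mean exit time from $(-A,A)$. The second is $\theta$ times the probability of leaving through $-A$. The next lemma is the saddle point behind the test of \cite{degroot}.

\begin{lemma}\label{lem:saddle}
Let $y\approx1.178$ be the positive root of $(1+e^{-y})(\sinh y+y)=2y\sinh y$. Put $\theta_*=(\sinh y+y)^{1/3}$, $A_*=y/(2\theta_*)$ and $v=\cV(A_*,\theta_*)\approx0.4885$. Then $\cV(A_*,\theta)\le v\le\cV(A,\theta_*)$ for all $A,\theta\ge0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:saddle}.
\end{proof}

The following assumption concerns the memoryless source $r=1/N$. It is used only in Theorem \ref{th:minimax}.

\begin{assumption}\label{as:gen}
We have $r_l\ne1/N$. If $1/N\in[r_0,r_l)$, the optimal threshold at $r=1/N$ is unique.
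\end{assumption}
By \eqref{eq:Gamma}, a tie requires $g_n=\beta_n$ for some $n$, and this equation determines $\lambda$. Hence only countably many prices are excluded.

\begin{theorem}\label{th:minimax}
With plain feedback and under Assumption \ref{as:gen},
\[
\inf_\phi\sup_{r\in\cR}R_\phi(T,r)=(K_*+o(1))\Big(\frac T{\log T}\Big)^{2/3},\qquad K_*=v\,\sigma^{1/3}(3\gamma\chi)^{2/3}.
\]
The lower bound holds without Assumption \ref{as:gen}.
\end{theorem}
The logarithm has a simple origin. Near $r_l$, a wrong choice between transmitting and silence costs about $\gamma|r-r_l|$ per optimal cycle, and only order $T/\log T$ such cycles fit in the horizon.

\section{Proof of Theorem \ref{th:upper}}
\subsection{Preliminary results}
Let $\varphi_s(m,o)$ be uniformly bounded and uniformly Lipschitz in $s$, where $s$ ranges over a subinterval of $\cR$. For $0<x\le1$, the Azuma--Hoeffding inequality on a grid of mesh proportional to $x$ gives
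\begin{equation}\label{eq:azuma}
\Pp\Big(\sup_s\Big|\sum_{k\le i}\big(\varphi_s(M_k,O_k)-\E[\varphi_s(M_k,O_k)\mid\cG_{k-1}]\big)\Big|\ge ix\Big)\le\frac{C_\varphi}x\,e^{-c_\varphi ix^2}.
\end{equation}
The constants depend only on the two uniform bounds. Let $\tau$ be the least $k\ge1$ such that $|\hat r_i-r|\le\epsilon_i^-$ for all $i\ge k$.

\begin{lemma}\label{lem:alg}
Under Algorithm \ref{alg:one}, every cycle ends almost surely, and:
\begin{enumerate}
\item[(i)] At most $C\sqrt i$ of the first $i$ cycles contain a pause.
\item[(ii)] $\E_r\tau^2\le C$.
\item[(iii)] For $r<r_l$, the expected total number of paused slots is at most $C_r$. With assisted feedback, it is at most $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

The paused slots of cycle $i$ are its first $u_i$ slots, where $u_i$ is $\cG_i$-measurable. They turn threshold $n$ into $\max(n,u_i)$, which by \eqref{eq:Gamma} adds at most $gu_i$ to the expected loss. In case (c), the mean cycle length is at most $u_i+i+1/\rho$.

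The conditional expected loss of cycle $i$ is thus at most $gu_i+\Gamma^{(i)}$. Here $\Gamma^{(i)}$ equals $\Gamma_{n(\hat r_i)}(r)$ in case (a), $\Gamma_{\nu_i}(r)$ in case (b), and $C(1+gi)$ in case (c). Lemma \ref{lem:crit} shows that $\Gamma^{(i)}\le C(i+1)$ in all cases, so the cycles $i<\tau$ contribute at most $C\tau^2$. Recall that $g=0$ for $r\ge r_l$. By \eqref{eq:slot} and Lemma \ref{lem:alg},
\begin{equation}\label{eq:master}
R(T,r)\le C_r+\E\sum_{i\ge\tau:\ t_i<T}\Gamma^{(i)},
\end{equation}
and $C_r\le C$ with assisted feedback. Finally, a cycle that ends by time $T$ contains an unpaused slot, so
\begin{equation}\label{eq:stop}
Z_i<f(T)\qquad(1\le i<K_T).
\end{equation}

\subsection{The case $r<r_l$}
The functions $g$ and $\beta_n$ are continuous. For $s$ near $r$, we therefore have $n(s)\in\{n(r),n(r)+1\}$. The second value occurs only if $\beta_{n(r)}(r)=g(r)$, and then it is also optimal at $r$. Hence there is a deterministic $i_0$ such that every cycle $i\ge\max(\tau,i_0)$ is in case (a) and has $\Gamma^{(i)}=0$. Part (i) follows from \eqref{eq:master}.

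\subsection{The case $r>r_l$}
Write $\kappa=\kappa(r)$ and fix $0<\eta<\min(1,D/\kappa)$. For $s\in[r_0,r_l]$ and $P_{m,r}(o)>0$, let
\[
\varphi_s(m,o)=\log\frac{P_{m,r}(o)}{P_{m,s}(o)}-\frac{\Delta_m(r)}\kappa .
\]
By (P1) and (P2), inequality \eqref{eq:azuma} applies to this family. Under a schedule $w$, the mean of $\varphi_s$ is at least $\ip w\Delta(\Psi(w,r)-1/\kappa)$.

Properties (P1) and (P2) also show that $\Psi(w,\cdot)$ is continuous at $r$, uniformly in $w$. If $k$ is large and $|\hat r_k-r|\le\epsilon_k^-$, then cycle $k$ is in case (c) and
\[
\Psi(w^{(k)},r)\ge\max_{w\in\cW_k}\Psi(w,r)-o(1)=1/\kappa-o(1),
\]
with deterministic error terms. Since $\epsilon_k^+\to0$, there is a deterministic $i_0$ with the following property. In each cycle $k\ge\max(\tau,i_0)$ without a pause, the conditional mean of $\varphi_s$ is at least $-\eta/4$ for all $s$.

By Lemma \ref{lem:alg}(i), the first $i$ conditional means sum to at least $-\eta i/2$ once $i\ge C_{r,\eta}\tau$. The last index at which the event in \eqref{eq:azuma} occurs with $x=\eta/4$ has finite mean.

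Next, (P1) and (P2) give $P_{m,u}(o)\ge(1-C_r|u-r|)P_{m,r}(o)$. Integrating over $u\in\cR$ with $|u-r|\le c_r/i$ yields $\bar\cL_i\ge c_r\cL_i(r)/i$. Combining these facts, there is a random $\tau_1\ge1$ of finite mean such that, for all $i\ge\tau_1$,
\[
Z_i^{(2)}\ge\frac1\kappa\sum_{k\le i}\Delta_{M_k}-\eta i\ge\Big(\frac1\kappa-\frac\eta D\Big)\sum_{k\le i}\Delta_{M_k}.
\]
If $K_T>\tau_1$, we apply this with $i=K_T-1$ and use \eqref{eq:stop}. Since $\Delta_m\le\lambda/\rho$, in all cases
\[
\sum_{k\le K_T}\Delta_{M_k}\le\frac{f(T)}{1/\kappa-\eta/D}+\frac\lambda\rho\,\tau_1 .
\]
Part (ii) follows from \eqref{eq:cyc} by letting $T\to\infty$ and then $\eta\to0$.

\subsection{The case $r=r_l$}
Every cycle $i\ge\tau$ is in case (b). With assisted feedback, \eqref{eq:Gamma} gives $\Gamma^{(i)}\le C\alpha^{\nu_i}\le C(i+1)^{-2}$, so the right side of \eqref{eq:master} is bounded. With plain feedback, $Z_i\ge i/\omega(T)$ for $\tau\le i\le T$. Then \eqref{eq:stop} gives $K_T\le\tau+\omega(T)f(T)$, and \eqref{eq:cyc} proves part (iii).

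\subsection{The worst case with assisted feedback}
Let $r=r_l-x$ with $x>0$, and put $\Lambda=\log(e/x)$. For $i\ge\tau$, only cases (a) and (b) occur.
\begin{itemize}
\item In case (a), $x\le r_l-\hat r_i+\epsilon_i^-\le2(r_l-\hat r_i)$, so $n(\hat r_i)\le C\Lambda$. By \eqref{eq:plug}, $\Gamma^{(i)}\le C|\hat r_i-r|$. Since $\E|\hat r_i-r|\le i^{-1/2}$, these cycles contribute at most $C\sqrt T$ to \eqref{eq:master}.
\item In case (b), $x\le2\epsilon_i^-\le2i^{-1/4}$. Hence $\log(i+1)\le C\Lambda$, which gives $\nu_i\le C\Lambda$ and $i\le C\Lambda/x^2$. Each such cycle lasts at least $\nu_i$ slots. Their thresholds therefore sum to at most $\min(T+C\Lambda,C\Lambda^2/x^2)$. By \eqref{eq:Gamma} and Lemma \ref{lem:crit}, they contribute at most
\[
C+C\,\frac x\Lambda\min\Big(T,\frac{\Lambda^2}{x^2}\Big)\le C\sqrt T .
\]
\end{itemize}
Now let $r=r_l+x$ with $x>0$, and let $T\ge2$. Here $\Gamma^{(i)}\le C$, so it suffices to consider $\tau\le i<K_T$. Only cases (b) and (c) occur.
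\begin{itemize}
\item In case (c), $\sqrt i<Z_i^{(1)}<f(T)$. These cycles contribute at most $Cf(T)^2$.
\item Suppose that $k$ of these cycles are in case (b). By \eqref{eq:stop}, each has $x\le\sqrt{f(T)/i}+\epsilon_i^-$, so $k\le Cx^{-2}\log T$. Their total length lies between $\log k!$ and $T$, so $k\le CT/\log T$. The geometric mean of the two bounds gives $xk\le C\sqrt T$. By \eqref{eq:Gamma}, these cycles contribute at most $C+Cxk$.
\end{itemize}
Together with part (iii), this proves part (iv). \hfill$\square$

\section{Proof of Theorem \ref{th:lower}}
We first note that, on average, every policy behaves like a schedule.

\begin{lemma}\label{lem:flow}
For every policy, $T$ and $r$, there is $w\in\cW$ such that every bounded nonnegative sequence $u$ satisfies
\[
\E\sum_{i\le K_T}u_{M_i}\le(\E K_T+1)\ip wu\le\E\sum_{i\le K_T}u_{M_i}+\sup_mu_m .
\]
\end{lemma}
\begin{proof}
Extend the policy by requesting in all slots $t\ge T$. Let $x_m$ be the expected number of cycles of length $m$ among the first $K_T+1$ cycles, which are those starting by time $T$. A cycle reaches age $m-1$ exactly when its length is at least $m$. It then ends at that age with conditional probability at most $\rho$. Hence $x_m\le\rho\sum_{k\ge m}x_k$, and we take $w=x/(\E K_T+1)$.
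\end{proof}

\subsection{Consistent families}
Fix $r\ge r_l$ and write $R=R_{\phi_T}(T,r)$. It suffices to work along a sequence of horizons on which $R=O(\log T)$. For every $m$, \eqref{eq:cyc} gives $\E_rK_T\le T/m+(R+C)/B_m(r)$. Hence $\E_rQ_T=o(T)$.

Fix $s\in[r_0,r_l)$, and put $n=n(s)$ and $\mathcal A=\{Q_T\le T/(2n+4)\}$. Then $\Pp_r(\mathcal A)\to1$. At most $(n+1)(Q_T+1)$ slots have age at most $n$. On $\mathcal A$, at least $T/2-n-1$ slots are therefore idle at an age above $n$. Under $s$, each of them has loss at least $g(s)-\beta_{n+1}(s)>0$. Consistency and \eqref{eq:slot} give $\Pp_s(\mathcal A)\le T^{-1+o(1)}$. By \eqref{eq:chain} and $\kl(a,b)\ge a\log(1/b)-\log2$,
\begin{equation}\label{eq:info}
\KL_T(r,s)\ge(1-o(1))\log T .
\end{equation}

Suppose that $r>r_l$. Then $\E_rK_T\le(R+C)/D=O(\log T)$. The functions $s\mapsto\KL_T(r,s)/\log T$ are thus uniformly Lipschitz on $[r_0,r_l]$, and \eqref{eq:info} holds uniformly on this interval. With $w$ from Lemma \ref{lem:flow},
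\[
(1-o(1))\log T\le(\E K_T+1)\min_s\ip w{I(r,s)}\le(\E K_T+1)\frac{\ip w\Delta}{\kappa(r)}\le\frac{R+C}{\kappa(r)} .
\]
This proves part (i).

Now let $r=r_l$, with plain feedback. For $s<r_l$ close to $r_l$, the number $(1-s)^2$ stays below $1-r_l$ by a fixed margin. By (P2) and \eqref{eq:decay},
\[
I_m(r_l,s)\le C(\pi_m(r_l)-\pi_m(s))^2\le C(r_l-s)^2m^2(1-s)^{2m}\le C(r_l-s)^2\Delta_m(r_l).
\]
Then \eqref{eq:cyc} and \eqref{eq:info} give $\liminf R/\log T\ge c(r_l-s)^{-2}$. Letting $s\uparrow r_l$ contradicts $R=O(\log T)$, which proves part (ii).

\subsection{The worst case}
By \eqref{eq:decay} and $D'\asymp1$, we have $g_k'\le-c/L_k$ on $\cR$ for large $k$, while $\beta_k'$ is exponentially small. Fix $n\ge1$ so large that $\beta_n(r_0)<g(r_0)$ and, for some $c_2>0$,
\[
\max(g_n',g_{n+1}')-\beta_n'\le-c_2\quad\text{on }\cR .
\]
Since $g(r_l)=0$, some $s\in(r_0,r_l)$ has $g(s)=\beta_n(s)$. Near $s$ we have $g=\max(g_n,g_{n+1})$.

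Put $s_\pm=s\pm x$ for a small $x>0$. Among the slots $t<T$, let $V_+$ count the requests at ages $j\le n$, and let $V_-$ count the idle slots at ages $j\ge n$. Under $s_\pm$, each slot counted by $V_\pm$ has loss at least $c_2x$.

Given any past, one of the next $n+2$ slots is counted with probability at least $\rho$. Indeed, at an age above $n$, idling is counted, and a request resets the age with probability $\rho$. From an age at most $n$, a counted slot occurs at age $n$ at the latest. By \eqref{eq:slot} and Pinsker's inequality,
\begin{equation}\label{eq:twopoint}
R_\phi(T,s_+)+R_\phi(T,s_-)\ge c_2x\Big(\rho\Big\lfloor\frac T{n+2}\Big\rfloor-T\sqrt{\KL_T(s_+,s_-)/2}\Big)-C .
\end{equation}
Properties (P1) and (P2) give $\KL_T(s_+,s_-)\le CTx^2$. Taking $x$ to be a small multiple of $T^{-1/2}$ proves part (iii). \hfill$\square$

\begin{remark}
Assumption \ref{as:gen} cannot be dropped from Theorem \ref{th:minimax}. Let $r_0<1/N$ and take $n$ large. Choose $\lambda$ so that $g_n=\beta_n$ at $s=1/N$. Thresholds $n$ and $n+1$ are then optimal at $s$. The derivatives above do not depend on $\lambda$, so \eqref{eq:twopoint} holds. With plain feedback, $I_1(s_+,s_-)\le Cx^2$, and $I_m(s_+,s_-)\le Cx^4$ for $m\ge2$. A request at age $0$ has loss bounded away from zero, so $\KL_T(s_+,s_-)\le Cx^2(R_\phi(T,s_+)+C)+CTx^4$. With $x=T^{-1/3}$, inequality \eqref{eq:twopoint} forces a minimax regret of at least $cT^{2/3}$.
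\end{remark}

\section{Proof of Theorem \ref{th:minimax}}
Throughout this section the feedback is plain, and we put
\[
\zeta=\Big(\frac{\sigma\log T}{3\gamma\chi T}\Big)^{1/3},\qquad
S=\frac\sigma{\zeta^2}=\frac{3\gamma\chi\zeta T}{\log T},\qquad
n_T=\Big\lceil\frac{\log T}{3\chi}\Big\rceil,\qquad H=(\log T)^{2/3}.
\]
We have to show that the minimax regret is $(v+o(1))S$.

\begin{lemma}\label{lem:local}
Uniformly for $r=r_l+\theta\zeta$ with $|\theta|\le2H$,
\begin{equation}\label{eq:local}
\frac{TD(r)}{n_T}=S(\theta+o(1)),\qquad Tg_{n_T}(r)=S(-\theta+o(1)),\qquad Tg(r)=S((-\theta)^++o(1)).
\end{equation}
Let $r_\pm=r_l\pm\theta_*\zeta$ and $W_\pm=\E_{r_\pm}\sum_{i\le K_T}B_{M_i}(r_\pm)$. Uniformly over all policies,
\begin{equation}\label{eq:price}
\KL_T(r_\pm,r_\mp)\le(2\theta_*^2+o(1))\,(W_\pm+C)/S .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

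\subsection{Lower bound}
Fix a policy and $\eta\in(0,1/2)$. Write $R_\pm$ and $\E_\pm$ for the regret and the expectation at $r_\pm$. We treat $U=\min(1,K_Tn_T/T)$ as a randomized decision in favor of transmitting. By \eqref{eq:cyc},
\[
R_\pm=Tg(r_\pm)+D(r_\pm)\,\E_\pm K_T+W_\pm+O(1).
\]
Since $K_T\ge UT/n_T$, \eqref{eq:local} gives
\begin{equation}\label{eq:plus}
R_+\ge W_++S\theta_*\E_+U-o(S).
\end{equation}
At most $(1+2\eta)T/n_T$ completed cycles are longer than $(1-\eta)n_T$. Every other completed cycle has $B_{M_i}(r_-)\ge cT^{-(1-\eta)/3}$. Considering $U<1$ and $U=1$ separately, we get
\[
\E_-K_T\le(\E_-U+2\eta)\,T/n_T+CT^{(1-\eta)/3}W_- .
\]
As $|D(r_-)|\,T^{(1-\eta)/3}\to0$, it follows from \eqref{eq:local} that
\begin{equation}\label{eq:minus}
R_-\ge(1-o(1))W_-+S\theta_*(1-\E_-U-2\eta)-o(S).
\end{equation}

Let $q=(\E_+U+1-\E_-U)/2$. By \eqref{eq:chain}, the identity $\kl(a,b)=\kl(1-a,1-b)$ and joint convexity,
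\[
\tfrac12\big(\KL_T(r_+,r_-)+\KL_T(r_-,r_+)\big)\ge\kl(q,1-q).
\]
The left side is finite, so $q=1/(1+e^{2z})$ for some real $z$, and $\kl(q,1-q)=2z\tanh z$. Combining this with \eqref{eq:price}, \eqref{eq:plus} and \eqref{eq:minus},
\[
\frac{R_++R_-}{2S}\ge(1-o(1))\Big[\frac{z\tanh z}{\theta_*^2}+\frac{\theta_*}{1+e^{2z}}\Big]-\eta\theta_*-o(1).
\]
The bracket is at least $\cV(|z|/\theta_*,\theta_*)\ge v$. The error terms do not depend on the policy and $\eta$ is arbitrary, so the lower bound follows.

\subsection{Upper bound}
Fix $\eta\in(0,1)$. Choose $w\in\bigcup_i\cW_i$ such that $\ip w{B(r_l)}\le(1+\eta)\sigma\bar J$, where $\bar J=\ip wJ$. By Assumption \ref{as:gen}, there is $c_0\in(0,1)$ such that $n(\cdot)$ is constant on the possibly empty set $\{s\in[r_0,r_l):|s-1/N|\le2c_0\}$. Put $c_1=0.04/\log(1/c_0)$. To a cycle with length $M$ and observation $Y$ we attach the statistic
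\[
\xi=\frac{\pi_M'(r_l)\,(Y-\pi_M(r_l))}{\pi_M(r_l)(1-\pi_M(r_l))}.
\]

\begin{algorithm}[h]
\caption{Minimax learning with plain feedback}\label{alg:two}
\begin{algorithmic}[1]
\State \emph{Pilot.} Use threshold $0$ until $\lceil\eta\zeta^{-2}\rceil$ cycles of length $1$ have occurred. Let $\bar Y$ be their mean observation, and let $\tilde r$ be the projection of $(1-\bar Y)/(N-1)$ on $\cR$.
\If{$\tilde r>r_l+H\zeta$} stay silent forever.
\ElsIf{$|\tilde r-r_l|\le H\zeta$}
\State \emph{Test.} Repeat the schedule $w$ until $\zeta$ times the sum of the new statistics $\xi$ leaves $(-A_*,A_*)$.
\State After an upper exit, stay silent forever. After a lower exit, keep threshold $n_T$.
\ElsIf{$n(\tilde r)>c_1\log T$ or $|\tilde r-1/N|\le c_0$} keep threshold $n(\tilde r)$.
\Else
\State \emph{Refinement.} Let $m$ be the odd element of $\{n(\tilde r)+1,n(\tilde r)+2\}$. Use threshold $n(\tilde r)$ until $\lceil T^{0.9}\rceil$ new cycles of length $m$ have occurred. Find the real $s$ for which $\pi_m(s)$ equals their mean observation.
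\State Let $\check r$ be the projection of $s$ on $\cR\cap[\tilde r-H\zeta/3,\tilde r+H\zeta/3]$, and keep threshold $n(\check r)$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
Let $r=r_l+\theta\zeta$. Let $\ell$ be the number of cycles in the test, and let $q$ be the probability that it exits on the side opposite to the sign of $\theta$ (either side if $\theta=0$). Uniformly for $|\theta|\le2H$,
\[
\bar J\zeta^2\,\E\ell+|\theta|q\le v+o(1).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:test}.
\end{proof}

We bound the regret of Algorithm \ref{alg:two} through \eqref{eq:slot}. Losses are nonnegative, so we may charge a stage in full even if it runs past $T$. All error terms below are uniform in $r\in\cR$ for fixed $\eta$.

The pilot has expected loss at most $C\eta S+C$, with $C$ independent of $\eta$. We have $\E|\tilde r-r|\le\zeta/\sqrt\eta$. By Hoeffding's inequality, $|\tilde r-r|>H\zeta/3$ has probability at most $2e^{-8\eta H^2/9}=o(1/T)$, so this event contributes $o(1)$. We condition on a pilot outcome with $|\tilde r-r|\le H\zeta/3$ and distinguish three cases.

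\subsubsection{$\tilde r>r_l+H\zeta$}
Then $r>r_l$, and silence has no loss.

\subsubsection{$|\tilde r-r_l|\le H\zeta$}
Then $r=r_l+\theta\zeta$ with $|\theta|\le2H$. By Lemma \ref{lem:regret}, a test cycle has expected loss $\ip w{B(r_l)}+o(1)\le(1+\eta+o(1))S\bar J\zeta^2$. By \eqref{eq:local}, the loss after the test is at most $S((-\theta)^++o(1))$ under silence. Under threshold $n_T$, its expectation is at most $S(\theta^++o(1))$. Wald's identity and Lemma \ref{lem:test} bound the total by
\[
(1+\eta+o(1))S\bar J\zeta^2\,\E\ell+S|\theta|q+o(S)\le((1+\eta)v+o(1))S .
\]

\subsubsection{$\tilde r<r_l-H\zeta$}
Then $r<r_l$, and $\Lambda=\log(e/(r_l-r))\le C\log T$. For $s\in\cR$ with $|s-\tilde r|\le H\zeta/3$, the ratio $(r_l-s)/(r_l-r)$ lies in $[1/2,2]$. Lemma \ref{lem:crit} gives $L_{n(s)}\asymp\Lambda$ and $|n(s)-n(r)|\le C\log2\Lambda$. Hence
\begin{equation}\label{eq:fine}
\Gamma_{n(s)}(r)\le C|s-r|,\qquad g(r)-g_{n(s)}(r)\le C|s-r|\,\frac{\log2\Lambda}{\Lambda^2}.
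\end{equation}
\begin{itemize}
\item If $n(\tilde r)>c_1\log T$, then $\Lambda\asymp\log T$. The expected loss is at most $C+CTH\zeta\log\log T/\log^2T$. This is $o(S)$, because $T\zeta\asymp S\log T$.
\item If $|\tilde r-1/N|\le c_0$, then $n(\tilde r)=n(r)$ for large $T$, and there is no loss.
\item Otherwise $|\mu(r)|\ge c_0$ for large $T$. The refinement uses $O(T^{0.9})$ cycles on average, so its expected loss is $O(T^{0.9}H\zeta)=o(S)$. By Hoeffding's inequality, its solution $s$ satisfies $|\mu(s)^m-\mu(r)^m|\le T^{-0.44}$, except with probability $o(1/T)$. For odd $m$ and real $z$, we have $|1-z^m|\ge|1-z|/2$. Taking $z=\mu(s)/\mu(r)$ gives
\[
|\check r-r|\le|s-r|\le T^{-0.44}c_0^{-(m-1)}\le CT^{-0.4}.
\]
By \eqref{eq:fine}, the remaining expected loss is $O(T^{0.6})=o(S)$.
\end{itemize}
Altogether, $\sup_rR(T,r)\le(v+C\eta+o(1))S$. Letting $\eta\to0$ completes the proof. \hfill$\square$

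\section{Numerical Example}
We evaluate our formulas, without simulation, for the parameters used in \cite{ka}: $N=5$, $\rho=0.5$ and $\lambda=8$, so that $r_l\approx0.2212$. We take any $r_0\le0.1$.
\begin{itemize}
\item At $r=0.1$, where \cite{ka} reports logarithmic regret, Algorithm \ref{alg:one} has bounded regret with either feedback.
\item With assisted feedback, large thresholds and the bits alone give $\kappa(r)\le D(r)/\kl((N-1)r,(N-1)r_l)$. At $r=0.25$, this bound is about $31.4$.
\item With plain feedback, $B_m(r_l)/J_m$ is smallest at $m=1$. This ratio is approached by making one request at age $0$ and waiting a long time after a failure. Hence $\sigma=B_1(r_l)/J_1\approx0.0788$. With $\gamma\approx161$ and $\chi\approx0.250$, we get $K_*\approx5.1$.
\end{itemize}

\section{Conclusion}
We replaced the $O(\log T)$ regret bound for MAoII minimization by matching upper and lower bounds at every value of the transition probability. Away from the critical value, bounded or logarithmic regret needs neither the horizon nor an extra measurement by the sensor. That measurement changes the order of the regret at the critical value. It also lowers the minimax regret from $K_*(T/\log T)^{2/3}$ to order $\sqrt T$. We have not determined the minimax constant with assisted feedback, or the exact minimax regret at the prices excluded by Assumption \ref{as:gen}. We also leave open whether one policy with plain feedback attains Theorems \ref{th:upper} and \ref{th:minimax} together.

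\appendices
\section{Proof of Lemma \ref{lem:regret}}\label{app:regret}
We have $g_n=-(D+\E B_{n+G})/L_n\to0$. If $D\ge0$, then $g=0$. If $D<0$, then $g_n>0$ for large $n$, so $g>0$ and the supremum is attained. In particular $0\le\delta\le C$.

Put $\Gamma_n=L_n(g-g_n)=gL_n+\E\Delta_{n+G}$. The increments $\Gamma_{n+1}-\Gamma_n=g-\beta_n$ increase with $n$. If $D<0$, the minimum of $\Gamma_n$ is zero and is attained at $n(r)$. If $D\ge0$, then $\Gamma_n$ decreases to $D$. Summing the increments gives \eqref{eq:Gamma} in both cases.

With $\beta_{-1}=\E b_{G-1}$, define the uniformly bounded sequence
\[
h_j=\frac{\beta_{j-1}-g}\rho+\sum_{k\ge j}(\beta_k-g)^+\qquad(j\ge0).
\]
Since $\E\sum_{k<G}b_k=\beta_{-1}/\rho$, we have $\Gamma_0=(g+\lambda-\beta_{-1})/\rho$. Comparing with \eqref{eq:Gamma} gives $h_0=\lambda/\rho-D^+$. Together with $\beta_{j-1}=\rho b_j+(1-\rho)\beta_j$, this yields
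\begin{align*}
\delta(j,0)&=g-b_j+h_j-h_{j+1},\\
\delta(j,1)&=g-b_j+\lambda+h_j-\rho h_0-(1-\rho)h_{j+1}.
\end{align*}
After taking expectations, the terms in $h$ telescope:
\[
\E\sum_{t<T}(a_{j(t)}+\lambda d(t))-T(a_\infty-g)=\E\sum_{t<T}\delta(j(t),d(t))+\E h_{j(T)}-h_0 .
\]
The loss vanishes under threshold $n(r)$ if $r<r_l$, and under silence otherwise. This proves $C^*=a_\infty-g$ and \eqref{eq:slot}.

The left side also equals $Tg+\E[\lambda Q_T-\sum_{t<T}b_{j(t)}]$. We have $\E Q_T=\E K_T/\rho$, and the unfinished cycle contributes at most $B_0$ to the last sum. This proves \eqref{eq:cyc}.

A cycle starts and ends at age $0$ and contains $1/\rho$ requests on average. By optional stopping, its expected loss is $\E[gM+\Delta_M]$. Finally, under threshold $n$, the cycles that start before time $T$ have expected total length at most $T+L_n$. By Wald's identity, their expected number is at most $T/L_n+1$. Multiplying by $\Gamma_n$ gives the last claim.

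\section{Proof of Lemma \ref{lem:crit}}\label{app:crit}
By \eqref{eq:decay}, $|g_k'|+|\beta_k'|\le C/L_k$, so $g$ is Lipschitz. When $x$ is bounded away from zero, $g$ is therefore bounded below and $n(r)$ is bounded above. It remains to consider $x\to0$.

In that limit $g\to0$, so $n=n(r)\to\infty$. From $\beta_n\le g<\beta_{n-1}$ we get $g\asymp\alpha^n\asymp\E B_{n+G}$. The equation $\Gamma_n=0$ then reads
\[
g\,(n+O(1))=-D=\gamma x+O(x^2).
\]
Hence $n\alpha^n\asymp x$, that is, $n\log(1/\alpha)-\log n=\Lambda+O(1)$. Since $\log(1/\alpha)=\chi+O(x)$, we obtain $n=\Lambda/\chi+O(\log\Lambda)$. Substituting this in the display gives the formula for $g$.

For \eqref{eq:plug}, note that $g_{k+1}-g_k=(\beta_k-g_k)/L_{k+1}$. Thus $|g_{k+1}'-g_k'|\le C(1/L_k-1/L_{k+1})$. The function $g_{n(r)}-g_{n(s)}$, with both indices held fixed, is nonpositive at $s$. Its value at $r$ is therefore at most $C|s-r|\,|1/L_{n(r)}-1/L_{n(s)}|$. Multiplying by $L_{n(s)}$ gives \eqref{eq:plug}.

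\section{Proof of Lemma \ref{lem:saddle}}\label{app:saddle}
The equation for $y$ reads $1+e^{-y}=2y/(1+y/\sinh y)$. Its left side decreases and its right side increases from $0$ to $\infty$, so the root is unique. With $z=2A\theta$, differentiation gives
\[
\partial_A\cV=\frac{\sinh z+z-\theta^3}{2\theta\cosh^2(z/2)},\qquad
\partial_\theta\cV=\frac{1+e^{-z}-z-8A^3(\sinh z-z)/z^2}{4\cosh^2(z/2)} .
\]
The first numerator increases in $A$. The second decreases in $\theta$, because $(\sinh z-z)/z^2$ is a power series with nonnegative coefficients. Both vanish at $(A_*,\theta_*)$, which is therefore a saddle point.

\section{Proof of Lemma \ref{lem:alg}}\label{app:alg}
(i) By (P2), $\cL_k(r_l)\ge c^k$, and hence $Z_k\le Ck$. Since $f\to\infty$, every pause is finite and every cycle ends almost surely. If cycle $k<i$ contains a pause, then $f(t_k)\le Z_k<f(t_{k+1})$. For these cycles, the values $f(t_k)$ are distinct perfect squares not exceeding $Ci$.

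(ii) With assisted feedback, Hoeffding's inequality and $N\ge3$ give
\begin{equation}\label{eq:hoeff}
\Pp(|\hat r_i-r|\ge x)\le2e^{-8ix^2}.
\end{equation}
At $x=\epsilon_i^-$, the right side is $2(i+1)^{-8}$.

With plain feedback, write $\epsilon_i=\epsilon_i^\pm$ and $\varphi_s(m,y)=(y-\pi_m(s))^2-(y-\pi_m(r))^2$. Given a cycle length $m$, the mean of $\varphi_s$ is $(\pi_m(s)-\pi_m(r))^2\ge0$.

Consider a cycle $k<i$ without a pause. By Lemma \ref{lem:crit}, with conditional probability at least $\epsilon_i$ it uses a threshold $n\le C\log(e/\epsilon_i)$. Its length is then the odd number $m\in\{n+1,n+2\}$ with probability at least $\rho(1-\rho)$. For odd $m$ and real $a,b$, we have $|a^m-b^m|\ge(|a-b|/2)^m$. Whenever $|s-r|\ge\epsilon_i$, the conditional mean of $\varphi_s$ in this cycle is therefore at least
\[
\psi_i=\exp\big(-C\log^2(e/\epsilon_i)\big)=\omega(i)^{-o(1)} .
\]
By (i), for large $i$ at least $i/2$ of the first $i$ cycles have no pause. On the other hand, $\sum_{k\le i}\varphi_{\hat r_i}(M_k,Y_k)\le0$. Applying \eqref{eq:azuma} with $x=\psi_i/2$ gives, for large $i$ and uniformly in $r$,
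\begin{equation}\label{eq:ls}
\Pp(|\hat r_i-r|\ge\epsilon_i)\le C\psi_i^{-1}e^{-ci\psi_i^2}\le Ce^{-3i/\omega(i)} .
\end{equation}
With either feedback, $\E\tau^2\le1+\sum_i(i+1)^2\,\Pp(|\hat r_i-r|>\epsilon_i^-)\le C$.

(iii) For $r<r_l$, the ratio $\bar\cL_i/\cL_i(r)$ is a nonnegative martingale with mean one, and its logarithm is at least $Z_i^{(2)}$. The maximal inequality gives $\Pp(\sup_iZ_i^{(2)}\ge f(t))\le e^{-f(t)}$. This is summable in $t$, because $f(t)\ge\log(t+2)+2\sqrt{\log(t+2)}$.

It remains to treat $Z_i^{(1)}$. The cycle containing slot $t$ has index $i\le t$. With assisted feedback, \eqref{eq:hoeff} gives
\[
\Pp\big(\max_{i\le t}Z_i^{(1)}\ge f(t)\big)\le2t(t+2)^{-8}.
\]
With plain feedback, $Z_i^{(1)}\ge f(t)$ implies $i/\omega(i)\ge\log(t+2)$ and $\hat r_i\ge r_l-\epsilon_i$. For $t\ge C_r$, the first condition forces $2\epsilon_i\le r_l-r$, and the second then gives $|\hat r_i-r|\ge\epsilon_i$. By \eqref{eq:ls}, this happens for some $i$ with probability at most
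\[
C(t+2)^{-2}\sum_ie^{-i/\omega(i)}\le C(t+2)^{-2}.
\]
Summing over $t$ completes the proof.

\section{Proof of Lemma \ref{lem:local}}\label{app:local}
We have $D(r)=\gamma\theta\zeta+O(H^2\zeta^2)$ and $\E B_{n_T+G}(r)\le CT^{-1/3}=o(\zeta)$. Both $n_T$ and $L_{n_T}$ equal $\log T/(3\chi)+O(1)$. Since $H=o(\log T)$, the first two relations in \eqref{eq:local} follow.

The third relation is trivial for $\theta\ge0$. For $-1/\log T\le\theta<0$, Lemma \ref{lem:crit} gives $Tg\le CS|\theta|=o(S)$. For $-2H\le\theta<-1/\log T$, we have $\Lambda=\frac13\log T+O(\log\log T)$. The same lemma then gives
\[
Tg=S|\theta|\big(1+O(\log\log T/\log T)\big)=S(|\theta|+o(1)).
\]

We turn to \eqref{eq:price}. By Taylor's theorem, $\kl(a,b)=(a-b)^2/(2u(1-u))$ for some $u$ between $a$ and $b$. For $a=\pi_m(r_\pm)$ and $b=\pi_m(r_\mp)$, we have $u=\pi_m(r_l)+O(\zeta)$. Also $|a-b|=2\theta_*\zeta|\pi_m'(s)|$ for some $s\in[r_-,r_+]$. For large $T$,
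\[
|\pi_m'(s)^2-\pi_m'(r_l)^2|\le C\zeta m^3(1-r_-)^{2m}\le C\zeta B_m(r_l).
\]
With (P2) and $J_m\le CB_m(r_l)$, this yields $I_m(r_\pm,r_\mp)\le2\theta_*^2\zeta^2(J_m+C\zeta B_m(r_l))$ for all $m$. Lemma \ref{lem:flow} and the definition of $\sigma$ now give
\[
\KL_T(r_\pm,r_\mp)\le2\theta_*^2\zeta^2\Big(\frac1\sigma+C\zeta\Big)\Big(\E_{r_\pm}\sum_{i\le K_T}B_{M_i}(r_l)+C\Big).
\]
By \eqref{eq:decay}, $|(\log B_m)'|\le C(m+1)$. Thus $B_m(r_l)\le(1+o(1))B_m(r_\pm)$ uniformly for $m\le\log^2T$. For larger $m$ and large $T$, we have $B_m(r_l)\le1/T$. Since $K_T\le T$ and $\zeta^2/\sigma=1/S$, this proves \eqref{eq:price}.

\section{Proof of Lemma \ref{lem:test}}\label{app:test}
The statistics $\xi_1,\xi_2,\dots$ of the test are i.i.d.\ and uniformly bounded. The first two derivatives of $\pi_m$ are bounded uniformly in $m$, so
\[
\E\xi=\bar J\theta\zeta+O(\theta^2\zeta^2),\qquad \E\xi^2=\bar J+O(|\theta|\zeta).
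\]
Here $|\theta|\zeta\le2H\zeta\to0$. It suffices to prove the bound along sequences $T\to\infty$ on which $\theta$ converges in $[-\infty,\infty]$.

Suppose first that the limit $\theta_0$ is finite. By Donsker's theorem for triangular arrays, the process $u\mapsto\zeta\sum_{k\le u/(\bar J\zeta^2)}\xi_k$ converges weakly to a Brownian motion with drift $\theta_0$ and unit variance. The exit time from $(-A_*,A_*)$ and the exit side are almost surely continuous functionals of the limit, so both converge in law.

Over each block of $\lceil1/(\bar J\zeta^2)\rceil$ steps, the increment exceeds $2A_*$ with probability bounded away from zero. Hence $\bar J\zeta^2\ell$ has uniformly geometric tails, and its mean converges too. By Lemma \ref{lem:saddle},
\[
\bar J\zeta^2\,\E\ell+|\theta|q\to\cV(A_*,|\theta_0|)\le v .
\]

Suppose now that $|\theta|\to\infty$. Wald's identity gives $\zeta|\E\xi|\,\E\ell\le A_*+C\zeta$, so $\bar J\zeta^2\,\E\ell=O(1/|\theta|)$. Moreover, for large $T$,
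\[
\E e^{-\theta\zeta\xi}=1-\tfrac12\bar J\theta^2\zeta^2+O(|\theta\zeta|^3)\le1 .
\]
Thus $\exp(-\theta\zeta\sum_{k\le i}\xi_k)$ is a nonnegative supermartingale, and the maximal inequality gives $q\le e^{-A_*|\theta|}$. Both terms in the lemma then tend to zero.

\end{document}
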